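# A SHORT SELF-CONTAINED PROOF THAT BASES EQUIVALENT TO THE HAAR BASIS ARE GREEDY IN $L_p$, $1<p<\infty$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $1<p<\infty$ and let $\Psi$ be a basis of $L_p$ that is $L_p$-equivalent to the Haar basis. Temlyakov proved that keeping the $m$ terms of largest norm in the $\Psi$-expansion of a function gives its best $m$-term approximation error up to a constant factor. We give a short proof (Theorem 2.1) that quotes neither the Littlewood–Paley theorem nor the unconditionality of the Haar basis. They are replaced by one convexity statement, which follows from the second derivative of a power of the Euclidean norm. The constant is explicit, and the proof covers the weak greedy algorithm and the isotropic multivariate Haar system.

## 1. INTRODUCTION

Our subject is $m$-term approximation in $L_p=L_p[0,1]$, with real or complex scalars. Throughout, $1<p<\infty$, $p':=p/(p-1)$ and $p^*:=\max(p,p')$. For a basis $\Psi=\{\psi_I\}$ of $L_p$ put

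$$\sigma_m(f,\Psi)_p:=\inf\Big\|f-\sum_{I\in A}\beta_I\psi_I\Big\|_p,$$

where $A$ runs over sets of $m$ indices and the scalars $\beta_I$ are arbitrary. For an orthonormal basis of $L_2$, the $m$ largest terms of the expansion of $f$ attain this infimum. A basis is called *greedy* if the same choice always comes within a fixed factor of it.

The Haar system $\mathcal H=\{H_I\}$ is indexed by the half-open dyadic intervals $I\subset[0,1)$ and by one extra index $[0,1]$. The function $H_{[0,1]}$ is the constant $1$. Every other $H_I$ equals $|I|^{-1/2}$ on the left half of $I$, $-|I|^{-1/2}$ on the right half, and $0$ elsewhere. A basis $\Psi$ with the same indices is *$L_p$-equivalent to $\mathcal H$* if, for some $C_1,C_2>0$, all finite sums satisfy

$$C_1\Big\|\sum c_IH_I\Big\|_p\le\Big\|\sum c_I\psi_I\Big\|_p\le C_2\Big\|\sum c_IH_I\Big\|_p.\tag{1.1}$$

The main theorem of Temlyakov's paper [T, Theorem 2.1] says that every such basis is greedy. (The comparison of two dictionaries in Section 3 of [T] is a separate result and is not treated here.)

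The proof in [T] uses the two-sided Littlewood–Paley inequality, the existence of a best $m$-term approximant, and three lemmas on sums of $N$ Haar functions. Konyagin and Temlyakov [KT] later showed that a normalized basis is greedy exactly when it is unconditional and democratic. The shortest earlier route we know is that of Albiac, Ansorena and Berná [AAB]. It combines Burkholder's theorem on the unconditionality of $\mathcal H$ with a counting estimate in $L_p$ and $L_{p'}$, which is the bidemocracy property of [DKKT].

In these proofs the counting is elementary, and the difficult step is the quoted one: unconditionality, which goes back to Paley [P] and Marcinkiewicz [M]. By [KT] the theorem implies unconditionality, so a complete proof must account for it. Burkholder's argument [B] is described in [BO] as probably the simplest proof of the sharp inequality. It uses the function

$$p(1-1/p^*)^{p-1}\big(|v|-(p^*-1)|u|\big)\big(|u|+|v|\big)^{p-1}.$$

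One must prove that this function majorizes $|v|^p-(p^*-1)^p|u|^p$ and, separately, that it is concave in certain directions. The non-sharp argument of Nazarov and Treil [NT] uses a piecewise defined function of two dual variables.

In Section 2 we use instead, for $1<p\le2$,

$$U(u,v):=\frac{2}{p-1}\,|u|^p-\big(|u|^2+|v|^2\big)^{p/2}.\tag{1.2}$$

The majorization step now amounts to $|v|^2\le|u|^2+|v|^2$. Both terms of $U$ are powers of Euclidean norms, so the required convexity follows from one formula used twice (Lemma 2.3). This is the simplification. The whole proof of Temlyakov's theorem then needs only calculus and the Hölder and triangle inequalities.

The choice (1.2) is modelled on P. Stein's proof [S] of the M. Riesz theorem, which compares the Laplacians of $|F|^p$ and $|\operatorname{Re}F|^p$ for analytic $F$. The induction in which we use $U$ is Burkholder's method. Sharp bounds for $\|(|g|^2+\tau^2|f|^2)^{1/2}\|_p$, where $g$ is a martingale transform of $f$, were obtained in [BJV] and [I] by constructing Bellman functions. Our observation is that with the non-sharp coefficient $2/(p-1)$ no construction is needed. We do not know an earlier source for it.

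The remaining steps are known, and we prove them in full. Lemma 2.2 condenses [T, Lemmas 2.1 and 2.3] and [AAB, Proposition 3.1]. The decomposition (2.2) and the estimate of its second term follow [AAB, Section 2], and the passage from $\mathcal H$ to $\Psi$ follows [T].

For the Haar basis itself we obtain the constant $6pp'\le12p^*$. By [AAB, Theorem 1.3], this has the optimal order both as $p\to1$ and as $p\to\infty$.

## 2. NEAR BEST APPROXIMATION FOR BASES EQUIVALENT TO THE HAAR BASIS

Let $f=\sum_Ic_I\psi_I$ and $0<t\le1$. We call a finite set $\Lambda$ of indices *$t$-greedy* for $f$ if

$$\|c_I\psi_I\|_p\ge t\,\|c_J\psi_J\|_p\qquad\text{for all } I\in\Lambda,\ J\notin\Lambda.$$

The usual greedy algorithm is the case $t=1$, with ties broken in any way.

**Theorem 2.1.** *Let $1<p<\infty$ and $0<t\le1$. Let $\Psi$ be a basis of $L_p$ satisfying (1.1), and put $\kappa:=C_2/C_1$. If $\Lambda$ is a $t$-greedy set of $m$ indices for $f=\sum_Ic_I\psi_I\in L_p$, then*

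$$\Big\|f-\sum_{I\in\Lambda}c_I\psi_I\Big\|_p\le\frac{6pp'\kappa^2}{t}\,\sigma_m(f,\Psi)_p.$$

*Proof.* Fix a sum $\sum_{I\in A}\beta_I\psi_I$ with $\#A=m$. Since $f$ is the limit of its partial sums, it suffices to prove

$$\Big\|\tilde f-\sum_{I\in\Lambda}c_I\psi_I\Big\|_p\le\frac{6pp'\kappa^2}{t}\Big\|\tilde f-\sum_{I\in A}\beta_I\psi_I\Big\|_p\tag{2.1}$$

for $\tilde f=\sum_{I\in D}c_I\psi_I$, where $D$ is any finite set containing $A\cup\Lambda$. Put $g:=\sum_{I\in D}c_IH_I$ and $T:=\sum_{I\in A}\beta_IH_I$. By (1.1) for single terms, $\Lambda$ is $(t/\kappa)$-greedy for the Haar expansion of $g$. Applying (1.1) to the two norms in (2.1) costs one more factor $\kappa$. Thus (2.1) follows from the next theorem, used with $t/\kappa$ in place of $t$.

A *Haar polynomial* is a finite sum $g=\sum c_I(g)H_I$. Here $c_I(g)=\langle g,H_I\rangle$, with the inner product of $L_2$. For any set $Q$ of indices, write $S_Qg:=\sum_{I\in Q}c_I(g)H_I$.

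**Theorem 2.2.** *Let $1<p<\infty$ and $0<t\le1$. Let $\Lambda$ be a $t$-greedy set of $m$ indices for a Haar polynomial $g$. Then for every $T=\sum_{I\in A}\beta_IH_I$ with $\#A=m$,*

$$\|g-S_\Lambda g\|_p\le\frac{6pp'}{t}\,\|g-T\|_p.$$

*Proof.* The coefficients of $r:=g-T$ agree with those of $g$ outside $A$. Hence

$$g-S_\Lambda g=S_{(A\cup\Lambda)^c}\,r+S_{A\setminus\Lambda}\,g.\tag{2.2}$$

We need one lemma for each term on the right.

**Lemma 2.1.** *Let $1<p<\infty$. For every Haar polynomial $f$ and every set $Q$ of indices,*

$$\|S_Qf\|_p\le2(p^*-1)\|f\|_p.$$

**Lemma 2.2.** *Let $1<q<\infty$ and let $Q$ consist of $N$ indices. Then the function $W_{Q,q}:=\sum_{I\in Q}|I|^{-1/q}\chi_I$, where $\chi_I$ is the indicator of $I$, satisfies*

$$\|W_{Q,q}\|_q\le2qN^{1/q}.$$

Lemma 2.1 rests on the following property of the function (1.2).

**Lemma 2.3.** *Let $1<p\le2$, and let $u,v,a,b\in\mathbb C$ with $|b|\le|a|$. Then $\Phi(s):=U(u+sa,v+sb)$ is convex on $\mathbb R$.*

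*Proof.* We may assume $a\ne0$. For vectors $z\ne0$ and $w$ in a real Euclidean space,

$$\frac{d^2}{ds^2}|z+sw|^p\Big|_{s=0}=p|z|^{p-2}\Big(|w|^2-(2-p)\frac{(z\cdot w)^2}{|z|^2}\Big).$$

This lies between $p(p-1)|z|^{p-2}|w|^2$ and $p|z|^{p-2}|w|^2$. Use the lower bound in $\mathbb C$ for the first term of $U$, and the upper bound in $\mathbb C^2$ for the second. With $X:=u+sa$ and $Y:=v+sb$ we get, whenever $X\neq0$,

$$\Phi''(s)\ \ge\ 2p\,|X|^{p-2}|a|^2-p\,\big(|X|^2+|Y|^2\big)^{(p-2)/2}\big(|a|^2+|b|^2\big)\ \ge\ 0,$$

because $p\le2$ and $|b|\le|a|$. There is at most one $s$ with $X=0$, and $\Phi'$ is continuous since $p>1$. So $\Phi'$ is nondecreasing. $\square$

*Proof of Lemma 2.1.* First let $p\le2$. Build $f$ one term at a time, starting with the constant term and continuing in order of nonincreasing $|I|$. Call the partial sums $f_0,f_1,\dots$. We claim that

$$\int_0^1U(f_j,S_Qf_j)\,dx\ge0\quad\text{for all }j.$$

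For $j=0$ this holds because $|S_Qf_0|\le|f_0|$ and $2^{p/2}\le2/(p-1)$.

Suppose the next term has index $I$. On $I$ the pair $(f_j,S_Qf_j)$ has a constant value $(u,v)$. The new term changes it to $(u+a,v+b)$ on one half of $I$ and to $(u-a,v-b)$ on the other, where $b=a$ if $I\in Q$ and $b=0$ otherwise. Nothing changes outside $I$. Lemma 2.3 gives $\frac12(\Phi(1)+\Phi(-1))\ge\Phi(0)$, so the integral does not decrease. This proves the claim.

For the last partial sum the claim yields

$$\|S_Qf\|_p^p\le\int_0^1\big(|f|^2+|S_Qf|^2\big)^{p/2}dx\le\frac2{p-1}\|f\|_p^p.$$

This suffices, since $2/(p-1)=2(p^*-1)\ge1$.

Now let $p>2$, and put $h:=S_Qf$ and $\varphi:=|h|^{p-2}h$. The function $\varphi$ is a dyadic step function, hence a Haar polynomial. By Hölder's inequality and the case $p'<2$,

$$\|h\|_p^p=\langle f,S_Q\varphi\rangle\le2(p^*-1)\|f\|_p\|\varphi\|_{p'}=2(p^*-1)\|f\|_p\|h\|_p^{p-1}.\qquad\square$$

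*Proof of Lemma 2.2.* Suppose that $x$ lies in some $I\in Q$, and let $2^{-n}$ be the least length of such an $I$. Apart from the extra index $[0,1]$, at most one interval of each length contains $x$. Therefore

$$W_{Q,q}(x)\le1+\sum_{k=0}^n2^{k/q}\le\sum_{k=-\infty}^n2^{k/q}=\frac{2^{n/q}}{1-2^{-1/q}}\le2q\,2^{n/q}.$$

The last step uses $2^{-s}\le1-s/2$ for $0\le s\le1$. It follows that $W_{Q,q}^q\le(2q)^q\sum_{I\in Q}|I|^{-1}\chi_I$, and the sum on the right has integral $N$. $\square$

We can now finish the proof of Theorem 2.2. By Lemma 2.1, the first term in (2.2) has norm at most $2pp'\|r\|_p$.

The sets $E:=A\setminus\Lambda$ and $F:=\Lambda\setminus A$ have the same number $N$ of elements. If $N=0$, the second term vanishes. Otherwise put $\tau:=\min_{I\in F}\|c_I(g)H_I\|_p$. For $I\in F$ we have $c_I(g)=c_I(r)$, so

$$\tau\le|I|^{1/p-1/2}\,|\langle r,H_I\rangle|\le|I|^{-1/p'}\int_I|r|\,dx.$$

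Summing over $F$ and using Hölder's inequality and Lemma 2.2, we obtain

$$N\tau\le\int_0^1|r|\,W_{F,p'}\,dx\le2p'N^{1/p'}\|r\|_p.\tag{2.3}$$

For $J\in E$ the greedy condition gives $\|c_J(g)H_J\|_p\le\tau/t$, that is, $|c_J(g)H_J|\le(\tau/t)|J|^{-1/p}\chi_J$. By Lemma 2.2 and (2.3),

$$\|S_Eg\|_p\le\frac\tau t\,\|W_{E,p}\|_p\le\frac{2p}{t}\,\tau N^{1/p}\le\frac{4pp'}{t}\,\|r\|_p.$$

Adding the two estimates proves Theorem 2.2, and with it Theorem 2.1. $\square$

We close with the multivariate statements of [T, Remarks 2.1 and 2.2]. Put $\nu:=2^d-1$. A dyadic cube $J=J_1\times\dots\times J_d$ carries $\nu$ Haar functions $H_J^k$, $k=1,\dots,\nu$. They are the tensor products whose $i$-th factor is $H_{J_i}$ or $|J_i|^{-1/2}\chi_{J_i}$, with at least one factor of the first kind. The isotropic Haar system on $[0,1]^d$ consists of these functions for $J\subset[0,1)^d$, together with the constant $1$. On $\mathbb R^d$ one takes all dyadic cubes and omits the constant.

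**Remark 2.1.** *For $1<p<\infty$, Theorem 2.1 remains true for bases of $L_p([0,1]^d)$ or $L_p(\mathbb R^d)$ that are $L_p$-equivalent to the isotropic Haar system, with the constant $6\nu^2pp'\kappa^2/t$.*

*Proof.* Call $k$ the type of $H_J^k$, and give the constant function type $1$. We show that Lemmas 2.1 and 2.2, with volume in place of length, keep their constants when all indices in $Q$ have one type $k$. For general $Q$ each lemma then holds with an extra factor $\nu$, and the rest of the proof is unchanged.

In Lemma 2.2, the volumes of the dyadic cubes containing a given point are distinct powers of $2$, so the same geometric series applies.

For Lemma 2.1 on $[0,1]^d$ with $p\le2$, start with the constant term and treat the cubes in order of nonincreasing size. At a cube $J$, first add the term of type $k$. It takes opposite values on two sets $J^+$ and $J^-$ of measure $|J|/2$, so $\int U$ does not decrease, as before.

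Next add the sum $w$ of the other terms belonging to $J$. This changes only the first argument of $U$. Since $w$ is orthogonal to $\chi_J$ and to $H_J^k$, it has mean zero on each of $J^+$ and $J^-$. Before $w$ is added, both arguments of $U$ are constant on each of these sets. By Lemma 2.3 with $b=0$, the function $U$ is convex in its first argument, so Jensen's inequality shows again that $\int U$ does not decrease. The duality step for $p>2$ needs no change.

Finally, a Haar polynomial on $\mathbb R^d$ is a finite sum of rescaled Haar polynomials on disjoint dyadic cubes. Apply Lemma 2.1 on each cube and add the $p$-th powers. $\square$

## REFERENCES

[AAB] F. Albiac, J. L. Ansorena and P. M. Berná, *Asymptotic greediness of the Haar system in the spaces $L_p[0,1]$, $1<p<\infty$*, arXiv:1805.01528.

[B] D. L. Burkholder, *A proof of Pełczyński's conjecture for the Haar system*, Studia Math. **91** (1988), 79–83.

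[BJV] N. Boros, P. Janakiraman and A. Volberg, *Perturbation of Burkholder's martingale transform and Monge–Ampère equation*, arXiv:1102.3905.

[BO] R. Bañuelos and A. Osękowski, *A dual approach to $L^p$ estimates for orthogonal martingales satisfying the differential subordination*, arXiv:2611.00932.

[DKKT] S. J. Dilworth, N. J. Kalton, D. Kutzarova and V. N. Temlyakov, *The thresholding greedy algorithm, greedy bases, and duality*, Constr. Approx. **19** (2003), 575–597.

[I] P. Ivanisvili, *Inequality for Burkholder's martingale transform*, Anal. PDE **8** (2015), 765–806.

[KT] S. V. Konyagin and V. N. Temlyakov, *A remark on greedy approximation in Banach spaces*, East J. Approx. **5** (1999), 365–379.

[M] J. Marcinkiewicz, *Quelques théorèmes sur les séries orthogonales*, Ann. Soc. Polon. Math. **16** (1937), 84–96.

[NT] F. Nazarov and S. Treil, *The hunt for a Bellman function: applications to estimates for singular integral operators and to other classical problems of harmonic analysis*, St. Petersburg Math. J. **8** (1997), 721–824.

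[P] R. E. A. C. Paley, *A remarkable series of orthogonal functions (I)*, Proc. London Math. Soc. **34** (1932), 241–264.

[S] P. Stein, *On a theorem of M. Riesz*, J. London Math. Soc. **8** (1933), 242–247.

[T] V. N. Temlyakov, *The best $m$-term approximation and greedy algorithms*, Adv. Comput. Math. **8** (1998), 249–265. Statement numbers refer to IMI Preprint 1997:10, University of South Carolina.
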